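\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Ic}{I_{\mathrm{con}}}
\newcommand{\Ir}{I_{\mathrm{rig}}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}

\makeatletter
\renewcommand*{\@biblabel}[1]{\hfill#1.}
\makeatother

\begin{document}

\title{Proximal distances for DC programming:\\ a classification and an exact criterion for criticality}
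\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all induced proximal distances, in the sense of Auslender and Teboulle, on any convex domain of any Riemannian manifold, without assuming that they are smooth or even continuous. In $\R^n$ each of them is a Bregman distance. If the sectional curvatures are nonzero at a single point of the domain, each of them is a multiple of the squared Riemannian distance. We also give a condition on the proximal distance under which the interior subgradient and proximal linearized methods for $DC$ problems have only critical accumulation points. For smooth distances in $\R^n$ the condition is also necessary, as soon as two unconstrained variables are allowed. It fails for entropy-like distances, and it is automatic under negative curvature.
\end{abstract}

\section{Introduction}\label{intro}

$DC$ programming deals with the minimization of a difference $f=g-h$ of two convex functions. When the variable is restricted to the closure of an open convex set $C$, one can replace the quadratic term of a proximal method by a term $d$ that keeps the iterates inside $C$. For convex problems, Auslender and Teboulle \cite{AT} unified such methods by one axiom: there is a second function $H$, the \emph{induced proximal distance}, such that
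\begin{equation}\label{axiom}
\langle z-y,\nabla_1d(y,x)\rangle\leq H(z,x)-H(z,y),\qquad x,y,z\in C.
\end{equation}
Cruz Neto et al.\ \cite{CN} treated $DC$ problems with two particular families of distances. Sousa J\'unior \cite{SJ} considered an interior subgradient method and a proximal linearized method for a general pair $(d,H)$, stated that their accumulation points are critical, and proposed the extension to Riemannian manifolds. This program raises two questions. Which functions $H$ does the axiom allow, in $\R^n$ and on a manifold? And for which distances do the two methods really find critical points?

Theorem~\ref{main} answers the first question. A convex domain splits locally into a flat factor and irreducible factors. Some of the latter may be cones, and we call the others rigid. We prove that every induced proximal distance has the form
$$
H=D_\psi+\sum_{i\ \mathrm{rigid}}c_i\,r_i .
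$$
Here $r_i$ is half the squared distance in the $i$-th factor, the $c_i\geq0$ are constants, and $D_\psi$ is the Bregman distance of a convex $C^1$ function which locally depends only on the flat coordinates and on the radii of the cones. The conclusion persists if an error $o(\dist(x,y))$ is allowed in the axiom, and with this allowance every function on the list occurs. Thus in $\R^n$ the theory of \cite{AT} is exactly a theory of inexact Bregman steps. On a surface, by contrast, curvature at one point of $C$ rules out every choice but the squared distance, even in the parts of $C$ that are flat.

The closest earlier result is due to Alvarez, Bolte and Brahic \cite{ABB}: a smooth metric on a Euclidean domain makes all the fields $x\mapsto x-z$ gradients if and only if it is a Hessian. The same integrability condition for a general connection was introduced in information geometry by Ay and Amari \cite{AA}, who verified it in special cases; see also \cite{FA,Navas}. Our proof solves it for Levi-Civita connections, with an unknown tensor that is only a distribution. Pauwels \cite{Pauwels} showed how restrictive the boundary conditions usually imposed on Bregman distances are. Bregman distances on Hadamard manifolds were studied in \cite{PQO}, and Krist\'aly et al.\ \cite{KLLN} proved that several convexity properties assumed in that area force flatness. The Riemannian versions of mirror descent in \cite{JST,DSW} are constructions of a different kind. From geometry we use classical results on holonomy \cite{KN,Simons}. The main step is Proposition~\ref{transport}, which links them to \eqref{axiom}.

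Theorems~\ref{suff} and~\ref{nec} answer the second question. What matters is whether a steady inward force moves the iterates away from a boundary point in a bounded number of steps. Chen, Li and So \cite{CLS} showed that Bregman methods can stall near a non-critical boundary point for any prescribed finite time. Convergence theorems for Bregman methods under \L ojasiewicz-type assumptions were obtained in \cite{CS,CFS}, and Yagishita and Ito \cite{YI} designed distances for conic problems that guarantee stationarity on the boundary. We show that, for a general proximal distance, such stalling is the only obstruction, and that it can always be turned into a non-critical accumulation point of a single run. In particular, \cite[Theorem 3.1]{SJ} needs an additional hypothesis in $\R^n$. By the classification, this hypothesis always holds in negative curvature.

Section~\ref{sec1} contains the definitions and the geometric facts that we need. Section~\ref{sec2} is devoted to the classification and Section~\ref{sec3} to the two algorithms. Section~\ref{sec4} collects some closing comments.

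\section{Preliminary}\label{sec1}

Let $M$ be a $C^\infty$ Riemannian manifold of dimension $n$, not necessarily complete, with Levi-Civita connection $\nabla$ and curvature tensor $R$. Throughout, $C\subset M$ is a nonempty open \emph{convex} set. By this we mean that any $x,z\in C$ are joined by exactly one geodesic $[0,1]\to C$, that this geodesic is minimizing, and that its initial velocity $\log_xz$ depends smoothly on $(x,z)$. Examples are the open geodesically convex subsets of $\R^n$ or of a Hadamard manifold, and small balls in any manifold. The map $\log_x$ is a diffeomorphism of $C$ onto a star-shaped open set $\Omega_x\subset T_xM$. We write
$$
r(z,x)=\rho_z(x)=\tfrac12\dist(z,x)^2,\qquad\mbox{so that}\qquad \grad\rho_z(x)=-\log_xz .
$$
A function is convex if it is convex along geodesics. The \emph{Bregman distance} of $\psi\in C^1(C)$ is
$$
D_\psi(z,x)=\psi(z)-\psi(x)-\langle\grad\psi(x),\log_xz\rangle .
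$$

\begin{definition}\label{defd}
A proximal distance on $C$ is a function $d:C\times C\to[0,\infty)$ such that $d(\cdot,x)$ is $C^1$ and $d(x,x)=0$ for every $x\in C$. We denote by $F(y,x)\in T_yM$ the gradient of $d(\cdot,x)$ at $y$.
\end{definition}

Since $x$ minimizes $d(\cdot,x)$, we have $F(y,x)\to F(x,x)=0$ as $y\to x$. In \cite{AT,SJ} the function $d(\cdot,x)$ must also be convex, level bounded and steep at the boundary. These requirements make the subproblems solvable in $C$, and the classification does not need them.

\begin{definition}\label{defH}
A function $H:C\times C\to[0,\infty)$ is induced by $d$ if, for all $x,y,z\in C$,
\begin{description}
\item[(H1)] $H(x,x)=0$;
\item[(H2)] $\langle\log_yz,F(y,x)\rangle\leq H(z,x)-H(z,y)$.
\end{description}
It is weakly induced by $d$ if it satisfies {\rm(H1)} and, on each compact subset of $C$, it satisfies {\rm(H2)} with a term $\omega(\dist(x,y))$ added to the right-hand side, where $\omega(t)=o(t)$ as $t\downarrow0$.
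\end{definition}

We next recall the de Rham decomposition of $C$; see \cite[Chapter IV]{KN}. As $C$ is contractible, its holonomy group is compact and connected. There is an orthogonal splitting into parallel subbundles
$$
TC=E_0\oplus E_1\oplus\dots\oplus E_m ,
$$
and locally $C$ is the corresponding Riemannian product. The bundle $E_0$ has an orthonormal basis of parallel fields $e_a=\grad\ell_a$. The holonomy algebra is $\mathfrak h_1\oplus\dots\oplus\mathfrak h_m$, where $\mathfrak h_i\neq0$ acts irreducibly on $E_i$ and trivially on the other summands. Let $P_i$ be the projection onto $E_i$ and let $R_i$ be the part of $R$ on $E_i$. For $i\geq1$ the tensor $R_i$ is not identically zero.

\begin{definition}
A factor $E_i$, $i\geq1$, is conical if it has a section $\xi_i$ with $\nabla\xi_i=P_i$, and rigid otherwise. We denote the two sets of indices by $\Ic$ and $\Ir$, and we put $\mathcal N=E_0\oplus\operatorname{span}\{\xi_i:i\in\Ic\}$.
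\end{definition}

The model is the field $t\,\partial_t$ on a metric cone with radial coordinate $t$. The field $\xi_i$ is unique, because $E_i$ has no nonzero parallel section. Put $q_i=\frac12\|\xi_i\|^2$, so that $\grad q_i=\xi_i$ and $\Hess q_i=P_i$. Put also
$$
r_i(z,x)=r_i(x,z)=\tfrac12\|P_i\log_xz\|^2 .
$$
Taylor's formula along the geodesic $\gamma$ from $x$ to $z$, and the first variation of $\frac12\int\|P_i\gamma'\|^2$, give
\begin{equation}\label{ident}
\dd\rho_z(e_a)=\ell_a-\ell_a(z),\qquad
\dd\rho_z(\xi_i)=q_i-q_i(z)+r_i(z,\cdot),\qquad
\dd\rho_z\circ P_i=\dd r_i(z,\cdot).
\end{equation}

We will use the following theorem of Simons \cite{Simons}. \emph{Let a compact connected group of rotations act irreducibly on a Euclidean space, but not transitively on its unit sphere. Then every algebraic curvature tensor with values in its Lie algebra is invariant under the group.}

\begin{lemma}\label{cones}
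If $i\in\Ic$, then $\xi_i$ has no zeros, $R(\cdot,\cdot)\xi_i=0$, and $[\mathfrak h_i,\mathfrak h_i]Z=Z^\perp\cap E_i$ for every nonzero $Z\in E_i$. If $M$ is complete, and either $C=M$ or $M$ is real analytic, then $\Ic=\emptyset$.
\end{lemma}

\begin{proof}
Since $\nabla\xi_i$ is parallel, $R(\cdot,\cdot)\xi_i=0$. Locally, $\nu=\|R_i\|^2$ depends only on the $i$-th factor, and the time-$s$ flow of $\xi_i$ multiplies the metric of that factor by $e^{2s}$. Hence $\dd\nu(\xi_i)=-4\nu$. Along $\gamma(t)=\exp_x(tX)$, the field $\xi_i$ is the parallel transport of $\xi_i(x)+tP_iX$. If $\xi_i(x)=0$, it follows that $t^4\nu(\gamma(t))$ is constant, hence zero, for every $X\in\Omega_x$. This contradicts $R_i\not\equiv0$.

Fix $x$ with $R_i(x)\neq0$. The null space of $R_i(x)$ is a proper subspace of $E_i$ containing $\xi_i(x)\neq0$. So $\dim E_i\geq3$, and by irreducibility $R_i(x)$ is not holonomy invariant. By Simons' theorem, the holonomy group is transitive on the unit sphere of $E_i$. The orbits of its commutator subgroup are the connected fibres of a fibration of this sphere over a torus. The sphere is simply connected, so the torus is a point. This proves the claim on $[\mathfrak h_i,\mathfrak h_i]$.

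Finally, take $X=-\xi_i(x)$. As long as $\gamma$ stays in $C$, we get $\|R\|^2(\gamma(t))=\mathrm{const}+\nu(x)(1-t)^{-4}$. Under either of the last hypotheses this identity holds on $[0,1)$, which is impossible since $\gamma(1)$ exists.
\end{proof}

The \emph{affine transport} along a piecewise smooth curve $z(s)$ is the map $A_s:T_{z(0)}M\to T_{z(s)}M$ for which $X(s)=A_sX$ solves $\nabla_sX=-z'(s)$, $X(0)=X$. It is an isometry of Euclidean affine spaces, and along a geodesic $A_s0=\log_{z(s)}z(0)$. The loops in $C$ based at $o$ give the affine holonomy group. We view its Lie algebra $\mathfrak a$ as an algebra of Killing fields of the Euclidean space $T_oM$, and we write $X_i=P_iX$. The next lemma is essentially in \cite[Section IV.7]{KN}.

\begin{lemma}\label{affhol}
If $i\in\Ir$, then $\mathfrak a$ contains the fields $X\mapsto aX_i+b$ for all $a\in\mathfrak h_i$ and $b\in E_i$. If $i\in\Ic$, then it contains the fields $X\mapsto a(X_i+\xi_i(o))$ for all $a\in\mathfrak h_i$.
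\end{lemma}

\begin{proof}
By the Ambrose--Singer theorem, $\mathfrak a$ is spanned by the fields $X\mapsto\widehat R(U,V)(X-A_1^{-1}0)$, where $A_1$ is the affine transport along a path from $o$, and $\widehat R$ is the curvature at its endpoint, carried back to $o$. Since $R=\bigoplus R_i$, we get $\mathfrak a=\bigoplus_{i\geq1}\mathfrak a_i$, where $\mathfrak a_i$ acts on $E_i$ alone and has linear part $\mathfrak h_i$. The equation $\nabla\xi_i=P_i$ says that $-\xi_i$ is invariant under the $E_i$-component of affine transport. So $i\in\Ic$ if and only if the fields of $\mathfrak a_i$ have a common zero in $E_i$, which is then $-\xi_i(o)$. This proves the second assertion.

The translations in $\mathfrak a_i$ form an $\mathfrak h_i$-invariant subspace, which is $E_i$ or $0$. In the latter case $\mathfrak a_i\cong\mathfrak h_i$. Take then a basis $K_j$ of $\mathfrak a_i$ whose linear parts are orthonormal for the trace form. The quadratic function $\sum_j\|K_j(X)\|^2$ on $E_i$ is strictly convex and $\mathfrak a_i$-invariant. Its minimizer is therefore a common zero, and $i\in\Ic$.
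\end{proof}

We will work with tensors whose coefficients are distributions. They are only differentiated, multiplied by smooth functions, and transported by diffeomorphisms. A matrix $B$ of distributions on an open subset of a Euclidean space \emph{is a Hessian} if $B_{ab}$ and $\partial_cB_{ab}$ are symmetric in all their indices. On a ball, this means that $B=D^2\Psi$ for a distribution $\Psi$. The Lie derivative of $B$ along a smooth field $Y$ is $\Lie_YB=\partial_YB-(DY)B+B(DY)$.

\section{On the classification of induced proximal distances}\label{sec2}

In Propositions~\ref{gamma}--\ref{invariance}, $H$ is weakly induced by a proximal distance $d$, and $u_z=H(z,\cdot)$. We first turn the inequality (H2) into a linear equation.

\begin{proposition}\label{gamma}
The functions $u_z$ are continuous and are determined by $d$. There is a unique distributional field $\Gamma$ of endomorphisms of $TC$ such that
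\begin{equation}\label{key}
\dd u_z=\dd\rho_z\circ\Gamma\qquad\mbox{for every }z\in C.
\end{equation}
Locally, $\Gamma=\sum_{j=1}^nb_j\otimes\dd u_{z_j}$ for some smooth vector fields $b_j$ and points $z_j\in C$.
\end{proposition}

\begin{proof}
Fix $x$, let $y\to x$, and put $t=\dist(x,y)$. Let $\eta=\eta(y)$ be the parallel transport of $F(y,x)$ to $x$. Since $\eta\to0$, we have $\langle\grad\rho_z(y),F(y,x)\rangle=\langle\grad\rho_z(x),\eta\rangle+o(t)$. Using (H2) for $(y,x)$ and for $(x,y)$, we obtain
$$
-\langle\grad\rho_z(x),F(x,y)\rangle-o(t)\leq u_z(y)-u_z(x)\leq\langle\grad\rho_z(x),\eta\rangle+o(t),
$$
uniformly for $z$ in a compact set. When $z$ runs over a small closed ball around $x$, the vector $\grad\rho_z(x)$ runs over a ball around $0$. Comparing the two outer terms gives $\|\eta+F(x,y)\|=o(t)$. Therefore
\begin{equation}\label{incr}
u_z(y)-u_z(x)=\langle\grad\rho_z(x),\eta(y)\rangle+o(t)\qquad\mbox{for every }z\in C .
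\end{equation}
In particular $u_z$ is continuous. If $\widetilde H$ is also weakly induced by $d$, then $u_z-\widetilde H(z,\cdot)$ has zero derivative everywhere and vanishes at $z$, so $\widetilde H=H$.

Near a given point, choose $z_1,\dots,z_n$ so that the forms $\dd\rho_{z_j}$ are a coframe, with dual frame $b_j$. For any $z\in C$, write $\dd\rho_z=\sum a_j\,\dd\rho_{z_j}$ with $a_j=\dd\rho_z(b_j)$. By \eqref{incr},
$$
u_z(y)-u_z(x)=\sum_ja_j(x)\big(u_{z_j}(y)-u_{z_j}(x)\big)+o(t).
$$
Hence $w=u_z-\sum a_ju_{z_j}$ satisfies $w(y)-w(x)=-\sum(a_j(y)-a_j(x))u_{z_j}(y)+o(t)$. So $w$ is differentiable at every point, with the continuous differential $-\sum u_{z_j}\dd a_j$. In the sense of distributions this says that $\dd u_z=\sum a_j\,\dd u_{z_j}$, which is \eqref{key} for $\Gamma=\sum b_j\otimes\dd u_{z_j}$. The cases $z=z_j$ of \eqref{key} determine $\Gamma$, so the local definitions agree.
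\end{proof}

Let $B_z$ be the matrix of $\Gamma$ in the chart $X=\log_zx$. It is a distribution on $\Omega_z$. The next result says that $B_z$ does not depend on $z$, once the tangent spaces are identified by affine transport.

\begin{proposition}\label{transport}
The following hold:
\begin{description}
\item[\rm(i)] For every $z\in C$, the matrix $B_z$ is a Hessian.
\item[\rm(ii)] Let $z(s)$ be a piecewise smooth curve in $C$ with affine transport $A_s$, and let $B^s$ be the matrix of $\Gamma$ in the chart $\Phi_s=A_s^{-1}\circ\log_{z(s)}$. On any open set contained in all the images $\Phi_s(C)$, the matrix $B^s$ is independent of $s$.
\end{description}
\end{proposition}

\begin{proof}
Let us prove (i). By \eqref{key}, the form $\dd\rho_z\circ\Gamma$ is closed for every $z$, and it depends smoothly on $z$. The gradient of $\rho_z(x)$ with respect to $z$ is $-\log_zx$. So the $T_zM$-valued form $\dd\log_z\circ\,\Gamma$ is closed too. In orthonormal coordinates on $T_zM$, with $B=B_z$, these two forms are $\sum X_aB_{ab}\,\dd X_b$ and $(\sum_bB_{ab}\,\dd X_b)_a$. Closedness of the second gives $\partial_cB_{ab}=\partial_bB_{ac}$. Closedness of the first then gives $B_{bc}=B_{cb}$.

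Now let us prove (ii). On each smooth piece of the curve, $B^s$ is a smooth family of distributions. As affine transports compose, it suffices to show that its derivative vanishes at $s=0$. Put $z=z(0)$, $W=z'(0)$ and $B=B_z$. For $x=\exp_zX$ we have
$$
\partial_s\Phi_s(x)\big|_{s=0}=Q(X)W=:Y_W(X),\qquad\mbox{where}\quad Q(X)=I-\Hess\rho_x(z).
$$
The matrix $Q$ is smooth and symmetric, and it satisfies $Q(0)=0$ and $Q(X)X=0$. The derivative of $B^s$ at $s=0$ is $-S_W$, where $S_W=\Lie_{Y_W}B$. Each $B^s$ is a Hessian by (i), because $A_s$ is a Euclidean isometry. Hence $S_W$ is a Hessian on $\Omega_z$, for every $W\in T_zM$.

Write $Y_c$ and $S_c$ when $W$ is the $c$-th basis vector, and put $S_{abc}=(S_c)_{ab}$. We have $\sum X_cY_c=0$, and differentiating this identity gives $\sum X_c\,DY_c=-Q$. Therefore
$$
\sum_cX_cS_c=QB-BQ .
$$
The left-hand side is symmetric and the right-hand side is skew, so both vanish. Differentiating with respect to $X_e$, we obtain
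\begin{equation}\label{euler}
S_{abe}+\sum_cX_c\,\partial_eS_{abc}=0 .
\end{equation}
The sum is symmetric in $a,b,e$, since $S_c$ is a Hessian. So $S_{abe}$ is totally symmetric, and then $\partial_eS_{abc}$ is symmetric in all four indices. Now \eqref{euler} becomes $S_W+\sum X_c\partial_cS_W=0$. As $\Omega_z$ is star-shaped, this means that $S_W(X)=tS_W(tX)$ for $0<t\leq1$. Equivalently,
$$
S_W=\Lie_{Y^t}\widetilde B^t,\qquad\mbox{where}\quad Y^t(X)=t^{-1}Y_W(tX),\quad\widetilde B^t(X)=tB(tX).
$$
Let $t\downarrow0$. Since $Y_W(0)=0$, the fields $Y^t$ converge, with all derivatives, on compact sets. By Proposition~\ref{gamma}, written in the chart $X$, on a given compact set and for small $t$ we have
$$
\widetilde B^t(X)=\sum_jb_j(tX)\otimes D_X\big[u_{z_j}(tX)-u_{z_j}(0)\big].
$$
The functions in brackets tend uniformly to zero, by continuity. Hence $\widetilde B^t\to0$ as distributions, and $S_W=0$.
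\end{proof}

\begin{proposition}\label{invariance}
For each $o\in C$ there is a ball $O\subset\Omega_o$, centered at $0$, on which $\Lie_KB_o=0$ for all $K\in\mathfrak a$.
\end{proposition}

\begin{proof}
For $y\in C$, let $A^y$ be the affine transport along the geodesic from $o$ to $y$, and let $\Phi^y=(A^y)^{-1}\circ\log_y$. Then $\Phi^y(o)=0$. So, for $y$ in a compact set, the images $\Phi^y(C)$ contain a common ball around $0$.

Take a smooth curve $z(s)$ starting at any point of $C$. Consider the loop that goes from $o$ to $z(0)$ along the geodesic, follows the curve up to $z(s)$, and returns along the geodesic. Its affine holonomy is $\Theta_s=(A^{z(s)})^{-1}A_sA^{z(0)}$, and $\Theta_0$ is the identity. The charts of Proposition~\ref{transport}(ii) along this loop all have the form $\Theta_{s'}^{-1}\circ\Phi^y$, with $0\leq s'\leq s$ and $y$ in a compact set. For small $s$ their images contain a fixed ball around $0$. On this ball, $\Gamma$ has the same matrix in the first chart $\log_o$ and in the last chart $\Theta_s^{-1}\circ\log_o$. Differentiating at $s=0$, we get $\Lie_KB_o=0$ near $0$ for $K=\partial_s\Theta_s|_{s=0}$.

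Up to sign, these fields $K$ are all the values of the connection form of affine transport in the trivialization $y\mapsto A^y$. The holonomy of any loop is obtained by solving a linear differential equation with coefficients among these values. Hence the Lie algebra that they generate contains $\mathfrak a$. The fields that preserve $B_o$ near $0$ form a Lie algebra, and $\mathfrak a$ has finite dimension, so the result follows.
\end{proof}

\begin{theorem}\label{main}
Let $C$ be an open convex subset of a Riemannian manifold. A function $H$ is weakly induced by some proximal distance on $C$ if and only if
\begin{equation}\label{form}
H=D_\psi+\sum_{i\in\Ir}c_i\,r_i ,
\end{equation}
where the $c_i\geq0$ are constants and $\psi\in C^1(C)$ is a convex function with $\grad\psi\in\mathcal N$ everywhere. If the sectional curvature is nonpositive on $C$, the same functions are exactly the induced proximal distances.
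\end{theorem}

\begin{proof}
Assume that $H$ is weakly induced.

\emph{Step 1: a normal form for $B_o$.} Fix $o\in C$, take $O$ as in Proposition~\ref{invariance}, and write $B=B_o=D^2\Psi$ on $O$. Every $K\in\mathfrak a$ is a Killing field, so $D^2(\partial_K\Psi)=\Lie_KB=0$. Thus $\partial_K\Psi$ is an affine function.

Let $i\in\Ir$, $b\in E_i$ and $a\in\mathfrak h_i$. By Lemma~\ref{affhol}, $\partial_b\Psi$ is affine, so the vector $Bb$ is constant. Applying $\Lie_{aX_i}B=0$ to $b$, we get $Bab=aBb$. The vectors $ab$ span $E_i$, and $a$ takes values in $E_i$. Hence $B$ preserves $E_i$, and its restriction is a constant symmetric map commuting with $\mathfrak h_i$. By irreducibility it equals $c_iI$ for some $c_i\in\R$. Subtracting from $\Psi$ the function $\sum_{\Ir}\frac{c_i}2\|X_i\|^2$ and a linear function, we obtain a distribution $\Psi'$ that does not depend on the variables $X_i$, $i\in\Ir$.

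For $i\in\Ic$ put $Z_i=X_i+\xi_i(o)$. By Lemma~\ref{cones} we may shrink $O$ so that $Z_i\neq0$. The fields $aZ_i$, with $a\in[\mathfrak h_i,\mathfrak h_i]$ and $i\in\Ic$, span a semisimple subalgebra $\mathfrak s\subset\mathfrak a$. The map $K\mapsto\partial_K\Psi'$ is a $1$-cocycle of $\mathfrak s$ with values in the affine functions of the non-rigid variables. By Whitehead's first lemma \cite[Chapter III]{Jac}, every $1$-cocycle of a semisimple algebra with values in a finite-dimensional module is a coboundary. So, after subtracting such an affine function from $\Psi'$, we have $\partial_K\Psi'=0$ for all $K\in\mathfrak s$. By Lemma~\ref{cones}, the $E_i$-component of the Euclidean gradient $D\Psi'$ is then a multiple of $Z_i$. Therefore
$$
D\Psi'=\sum_a\alpha_ae_a(o)+\sum_{\Ic}\mu_iZ_i,\qquad
B=\sum_ae_a(o)\otimes\dd\alpha_a+\sum_{\Ic}Z_i\otimes\dd\mu_i+\sum_{i\geq1}\mu_iP_i ,
$$
for some distributions $\alpha_a,\mu_i$, where we have set $\mu_i=c_i$ for $i\in\Ir$.

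\emph{Step 2: a local formula for $H$.} Taking the gradient of \eqref{ident} with respect to $z$ at $z=o$, we see that $\dd\log_o$ maps $e_a$ to $e_a(o)$, maps $\xi_i$ to $Z_i$, and commutes with $P_i$. Moreover $\ell_a(\exp_oX)=\ell_a(o)+\langle e_a(o),X\rangle$ and $q_i(\exp_oX)=\frac12\|Z_i\|^2$. So on $U=\exp_oO$, with $\psi_U=\Psi'\circ\log_o$, we have
\begin{equation}\label{local}
\dd\psi_U=\sum_a\alpha_a\,\dd\ell_a+\sum_{\Ic}\mu_i\,\dd q_i,\qquad
\Gamma=\sum_ae_a\otimes\dd\alpha_a+\sum_{\Ic}\xi_i\otimes\dd\mu_i+\sum_{i\geq1}\mu_iP_i .
\end{equation}
Let $z\in C$ be arbitrary. Combining \eqref{key}, \eqref{ident} and \eqref{local}, we obtain on $U$
\begin{align*}
\dd u_z&=\sum_a(\ell_a-\ell_a(z))\,\dd\alpha_a+\sum_{\Ic}\big(q_i-q_i(z)+r_i(z,\cdot)\big)\dd\mu_i+\sum_{i\geq1}\mu_i\,\dd r_i(z,\cdot)\\
&=\dd\Big[\langle\grad\psi_U,\grad\rho_z\rangle-\psi_U+\sum_{\Ir}c_i\,r_i(z,\cdot)\Big].
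\end{align*}
Hence there is a number $k_U(z)$ such that, as distributions in $x\in U$,
\begin{equation}\label{localH}
H(z,x)=k_U(z)-\psi_U(x)-\langle\grad\psi_U(x),\log_xz\rangle+\sum_{\Ir}c_i\,r_i(z,x).
\end{equation}
Near any $x\in U$, use \eqref{localH} for $n+1$ points $z$ whose vectors $\log_xz$ are affinely independent. This is a linear system for $(\psi_U,\grad\psi_U)$ with a smooth invertible matrix and continuous data. So $\psi_U\in C^1(U)$, and \eqref{localH} holds pointwise. Taking $z=x$ gives $k_U=\psi_U$ on $U$.

\emph{Step 3: gluing.} By \eqref{local}, $\mu_i=\langle\Gamma Y,Y\rangle$ for any local unit section $Y$ of $E_i\cap\mathcal N^\perp$. So if two of the sets $U,U'$ meet, their functions $\mu_i$ agree on the intersection. In particular the constants $c_i$ agree, and $\grad\psi_U-\grad\psi_{U'}\in E_0$ there. Comparing the two formulas \eqref{localH} at one point $x\in U\cap U'$, we find that $k_U-k_{U'}$ is a linear combination of $1$ and the $\ell_a$ on all of $C$. Fix one set $U_0$ and put $\psi=k_{U_0}$. By connectedness, every $k_U-\psi$ is such a combination, and these combinations have zero Bregman distance. Thus $\psi\in C^1(C)$, $\grad\psi\in\mathcal N$, and \eqref{form} holds.

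\emph{Step 4: signs.} In a product neighborhood of $x$, the function $\psi$ does not depend on the rigid factors. If $z$ differs from $x$ only in the rigid factor $i$, then $H(z,x)=c_ir_i(z,x)$, so $c_i\geq0$. For any $z$ near $x$, let $z'$ be obtained by replacing the rigid components of $z$ with those of $x$. Then $D_\psi(z,x)=H(z',x)\geq0$. So, along any geodesic, $\psi$ is a $C^1$ function which lies above each tangent line near the point of contact. Such a function is convex.

\emph{Step 5: the converse.} Let $H$ be given by \eqref{form}, and take $d=H$, which is a proximal distance. Write $\grad\psi=\sum\alpha_ae_a+\sum_{\Ic}\mu_i\xi_i$, with continuous coefficients, and put $\mu_i=c_i$ for $i\in\Ir$. By \eqref{ident},
$$
H(\cdot,x)=\psi-\sum_a\alpha_a(x)\ell_a-\sum_{\Ic}\mu_i(x)q_i+\sum_{i\geq1}\mu_i(x)r_i(\cdot,x)+\mathrm{const}.
$$
We have $D_{\ell_a}=0$, $D_{q_i}=r_i$ and $D_{r_i(\cdot,x)}(z,y)=r_i(z,y)+\delta_i$, where
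$$
\delta_i=r_i(z,x)-\tfrac12\|P_i(\log_yz-\log_yx)\|^2 .
$$
Computing the Bregman distance of $H(\cdot,x)$ at $(z,y)$, we obtain
\begin{equation}\label{three}
H(z,x)-H(z,y)-\langle\log_yz,F(y,x)\rangle=H(y,x)+\sum_{i\geq1}\mu_i(x)\,\delta_i .
\end{equation}
Since $\delta_i$ is symmetric in $x$ and $z$, it equals $D_{r_i(\cdot,z)}(x,y)-r_i(x,y)$. This is $O(\dist(x,y)^2)$ on compact sets, so $H$ is weakly induced.

Suppose that the curvature is nonpositive. Then $\Hess\rho_x\geq I$ by comparison. The operator $\Hess r_i(\cdot,x)=P_i\Hess\rho_x$ is symmetric, so it is at least $P_i$, and $\delta_i\geq0$. For $i\in\Ic$, take a unit speed geodesic $\gamma$ from $x$ with $\gamma'(0)\in E_i\cap\xi_i^\perp$. Then $(\psi\circ\gamma)'(t)=t\mu_i(\gamma(t))$, and convexity gives $\mu_i(x)\geq0$. Hence the right-hand side of \eqref{three} is nonnegative, which is (H2).
\end{proof}

\begin{corollary}\label{cor}
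Let $H$ be weakly induced by $d$. Then the following hold:
\begin{description}
\item[\rm(i)] If $M=\R^n$, then $H=D_\psi$ for a convex $\psi\in C^1(C)$, and {\rm(H2)} is equivalent to
\begin{equation}\label{inexact}
\big\langle\nabla_1d(y,x)-\nabla\psi(y)+\nabla\psi(x),\,z-y\big\rangle\leq D_\psi(y,x),\qquad x,y,z\in C.
\end{equation}
\item[\rm(ii)] If the Ricci tensor is nondegenerate at one point of $C$, then $E_0=0$ and $H=\sum_{i\geq1}c_ir_i$.
\item[\rm(iii)] If $n\geq2$ and all sectional curvatures are nonzero at one point of $C$, then $H=c\,r$ for a constant $c\geq0$.
\end{description}
\end{corollary}

\begin{proof}
In (i) we have $TC=E_0$, and \eqref{inexact} follows from the three-point identity for $D_\psi$. By Lemma~\ref{cones}, $\mathcal N$ has constant rank and lies in the null space of $R$ at every point. So $\mathcal N=0$ in (ii) and (iii). In (iii) there is only one factor, because a plane spanned by vectors from two different factors has zero curvature.
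\end{proof}

Inequality \eqref{inexact} says that a step with $d$ is a Bregman step whose error is an $\varepsilon$-normal to $C$, with $\varepsilon=D_\psi(y,x)$. This is a relative error criterion of the kind introduced in \cite{SS}.

\begin{remark}
Consider the positive definite matrices of order at least $2$. With the affine-invariant metric, they form the product of a line and an irreducible symmetric space, which is rigid by Lemma~\ref{cones}. So on any convex domain the induced distances are
$$
H(Z,X)=D_\varphi(\log\det Z,\log\det X)+c\,r(\bar Z,\bar X),
$$
where $\varphi$ is a convex $C^1$ function of one variable, $c\geq0$, and the bar denotes rescaling to determinant one.

With the Bures--Wasserstein metric \cite{Tak}, the same set is a cone, with $\xi=\grad\frac12\operatorname{tr}$. At the identity, $R(U,V)W$ is a nonzero multiple of $[[U,V],W]$, so the traceless matrices lie in a single factor $E_i$. By Lemma~\ref{cones}, $P_i\xi\neq0$ there, hence $E_i$ is the whole tangent space. In this geometry the weakly induced distances are the Bregman distances of the geodesically convex $C^1$ functions of the trace.
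\end{remark}

\section{On the algorithms and convergence analysis}\label{sec3}

From now on $M$ is a Hadamard manifold, for instance $\R^n$. Let $f=g-h$, where $g,h:M\to\R$ are convex, and let $H$ be induced by $d$. As in \cite{SJ}, a point $\bar x\in\bar C$ is \emph{critical} if there are $v\in\partial g(\bar x)$ and $w\in\partial h(\bar x)$ with $\langle v-w,\log_{\bar x}y\rangle\geq0$ for all $y\in\bar C$.

For $M=\R^n$ the two methods below are those of \cite{SJ}; see \cite{SO} for a related method on Hadamard manifolds. Both start from $x^0\in C$ and use step sizes $0<\lambda_-\leq\lambda_k\leq\lambda^+$. We consider runs in which the minima are attained.

\medskip
\textbf{Algorithm 1:}\\
Choose $v^k\in\partial g(x^k)$, $w^k\in\partial h(x^k)$ and
$$
x^{k+1}\in\argmin\left\{\lambda_k\langle v^k-w^k,\log_{x^k}y\rangle+d(y,x^k)~|~y\in C\right\}.
$$

\textbf{Algorithm 2:}\\
Choose $w^k\in\partial h(x^k)$ and
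$$
x^{k+1}\in\argmin\left\{g(y)-\langle w^k,\log_{x^k}y\rangle+(1/\lambda_k)\,d(y,x^k)~|~y\in C\right\}.
$$

We use the usual assumptions that make them descent methods:
\begin{description}
\item[(A)] $H\geq\sigma r$ for some $\sigma>0$. For Algorithm 1, in addition, $g$ has a $\kappa$-Lipschitz gradient and $\kappa\lambda^+<\sigma/2$.
\end{description}

\begin{definition}\label{escape}
Let $z\in C$ and $\delta,L>0$. A $(z,\delta,L)$-chain of length $N$ is a sequence $y_0,\dots,y_N\in C$ with
$$
\|F(y_{j+1},y_j)\|\leq L,\qquad\langle F(y_{j+1},y_j),\log_{y_{j+1}}z\rangle\geq\delta,\qquad0\leq j<N .
$$
We say that $d$ has the escape property if, for all such $z,\delta,L$, every point of $\bar C$ has a neighborhood in which the $(z,\delta,L)$-chains have bounded length.
\end{definition}

In the standard cases this property can be read from $H$ alone.

\begin{proposition}\label{test}
The following hold:
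\begin{description}
\item[\rm(i)] If each function $H(z,\cdot)$, $z\in C$, is bounded on bounded subsets of $C$, then $d$ has the escape property.
\item[\rm(ii)] Let $C=(0,\infty)$, let $F$ be continuous, and put $H(0,y)=\lim_{x\downarrow0}H(x,y)\in[0,\infty]$. If $\liminf_{y\downarrow0}H(0,y)/y>0$, then $d$ does not have the escape property. Neither does any separable distance having $d$ as a summand.
\end{description}
\end{proposition}

\begin{proof}
Summing (H2) along a chain gives $N\delta\leq H(z,y_0)$, which proves (i). In (ii), the limit exists because $H(\cdot,y)$ is convex, by Corollary~\ref{cor}. Choose $\delta>0$ with $H(0,y)>\delta y$ for all small $y$. For such $y$ there is $x\in(0,y)$ with $H(x,y)>\delta y$. Now (H2) with $z=x$ gives $(y-x)F(y,x)\geq H(x,y)$, so $F(y,x)>\delta$. As $F(y,y)=0$, there is $x'\in(x,y)$ with $F(y,x')=\delta$. Repeating this backwards, we obtain $(1,\delta/2,\delta)$-chains of any length in $(0,y]$. For a separable distance, keep the other coordinates fixed.
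\end{proof}

Item (i) covers the second-order homogeneous distances of \cite{AT}, for which $H$ is a multiple of $r$. Item (ii) covers the Shannon and Burg entropies, and every smooth separable distance that induces a positive multiple of the Kullback--Leibler divergence, with or without an added quadratic term.

\begin{theorem}\label{suff}
Assume {\rm(A)}, and suppose that $d$ has the escape property. If $\{x^k\}$ is generated by Algorithm 1 or Algorithm 2, then all its accumulation points are critical.
\end{theorem}

\begin{proof}
Let $\gamma$ be the geodesic from $x$ to $y$. By (H2) with $z=x$,
$$
t\,\tfrac{\dd}{\dd t}d(\gamma(t),x)\geq H(x,\gamma(t))\geq\sigma t^2r(y,x).
$$
Hence $d(y,x)\geq\frac\sigma4\dist(x,y)^2$. Compare $x^{k+1}$ with $x^k$ in the subproblem, and use the convexity of $h$ and, for Algorithm 1, the descent lemma for $g$. This gives
$$
f(x^{k+1})\leq f(x^k)-\Big(\frac{\sigma}{4\lambda^+}-\frac\kappa2\Big)\dist(x^k,x^{k+1})^2,
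$$
with $\kappa$ replaced by $0$ for Algorithm 2. Let $\bar x$ be an accumulation point. Then $f(x^k)$ converges, so $\dist(x^k,x^{k+1})\to0$. Consequently every neighborhood of $\bar x$ contains arbitrarily long blocks of consecutive iterates.

Let $T$ be the closure of the cone generated by $\log_{\bar x}C$. It is the tangent cone of $\bar C$ at $\bar x$, and it is convex. Suppose that $\bar x$ is not critical. Then the compact convex set $\Sigma=\partial h(\bar x)-\partial g(\bar x)$ does not meet the polar of $T$. By separation, some vector of $T$ has a positive product with every element of $\Sigma$. By approximation, we may take this vector to be $\log_{\bar x}z$ with $z\in C$.

Let $J_k$ be the differential of $\log_{x^k}$ at $x^{k+1}$. The optimality condition of the subproblem is
$$
F(x^{k+1},x^k)=\lambda_k(J_k^*w^k-\tilde v^k),
$$
where $\tilde v^k=J_k^*v^k$ for Algorithm 1 and $\tilde v^k\in\partial g(x^{k+1})$ for Algorithm 2. The subdifferentials are locally bounded and have closed graphs. So, when $x^k$ and $x^{k+1}$ approach $\bar x$, the vector in parentheses approaches $\Sigma$. Hence there are $\delta,L>0$ such that every block of iterates close enough to $\bar x$ is a $(z,\delta,L)$-chain. This contradicts the escape property.
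\end{proof}

\begin{corollary}\label{curved}
Suppose that the Ricci tensor is negative definite at one point of $C$. Let $d$ be any proximal distance that induces a function $H$ with $H(z,x)>0$ for $z\neq x$. Then all accumulation points of Algorithm 2 are critical. The same holds for Algorithm 1 if $g$ has a Lipschitz gradient and $\lambda^+$ is small enough.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor}(ii), $H=\sum c_ir_i$, and all $c_i$ are positive. So $(\min c_i)\,r\leq H\leq(\max c_i)\,r$. Apply Proposition~\ref{test}(i) and Theorem~\ref{suff}.
\end{proof}

\begin{remark}
The rigidity of $H$ does not prevent $d$ from being a barrier. Let $C=\{s_1>0,\dots,s_p>0\}\neq M$, with $s_j$ concave and $C^1$ on $M$. Put $\vartheta(t)=2t-1-\log 2t$ for $0<t\leq\frac12$ and $\vartheta(t)=0$ for $t\geq\frac12$. Let $\varrho(x)$ be the distance from $x$ to $\bigcup_j\{s_j\leq s_j(x)/2\}$. In the spirit of the log-quadratic distance \cite{AT}, set
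$$
d(y,x)=r(y,x)+\frac{\varrho(x)^2}{2p}\sum_{j=1}^p\vartheta\Big(\frac{s_j(y)}{s_j(x)}\Big).
$$
This function is convex in $y$ and tends to infinity at $\partial C$. We have $\langle\grad s_j(y),\log_yz\rangle\geq-s_j(y)$ and $0\leq-t\vartheta'(t)\leq1$. So the barrier adds at most $\varrho(x)^2/2$ to the left-hand side of (H2), and it adds nothing if $\dist(x,y)<\varrho(x)$. By \eqref{three}, $d$ induces $H=r$.
\end{remark}

We now show that the escape property is necessary. Let $M=\R^n$. On $\widehat C=C\times\R^2$, with points $p=(x,u)$, consider
$$
\hat d(p',p)=d(x',x)+\tfrac12\|u'-u\|^2 .
$$
It induces the sum of $H$ and the same quadratic term. The two free variables will follow a spiral, as in the classical examples of non-convergent descent sequences \cite{AMA}, and each turn of the spiral will replay one chain.

\begin{theorem}\label{nec}
Let $C\subset\R^n$, and let $d\in C^2(C\times C)$ be convex in its first variable. Suppose that $d$ does not have the escape property. Fix any $\lambda,\kappa>0$ and either of the two algorithms, and put $g(p)=\frac\kappa2\|p\|^2$. Then there is a strongly convex $h:\R^{n+2}\to\R$, with $f=g-h$ bounded below, such that the algorithm on $\widehat C$, with the distance $\hat d$ and $\lambda_k\equiv\lambda$, has a bounded run with a non-critical accumulation point.
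\end{theorem}

\begin{proof}
There are $\bar x,z,\delta,L$ such that every neighborhood of $\bar x$ contains $(z,\delta,L)$-chains of every length. Let $i_0$ be a large integer. We write $a\lesssim b$ if $a\leq cb$ for a constant $c$ depending only on $\lambda,\kappa,L$.

\emph{Step 1: the sequence.} For $i\geq i_0$, put $T_i=2\pi i$ and choose a chain $y_{i,0},\dots,y_{i,2^i}$ within distance $8^{-i}$ of $\bar x$. Let $\gamma_i:\R\to C$ be a smooth path along the segment from $y_{i,2^i}$ to $y_{i+1,0}$, which moves only during $[T_i+\frac72,T_i+\frac92]$ and satisfies $\|\gamma_i'\|\leq4\cdot8^{-i}$. Since $F$ is $C^1$ and vanishes on the diagonal, we can choose $0<\eta_i\leq2^{-i}$ so small that
$$
\phi_i(t)=F(\gamma_i(t+\eta_i),\gamma_i(t))\qquad\mbox{satisfies}\qquad\|\phi_i\|\leq1,\quad\|\phi_i'\|\leq1 .
$$
Let $s(t)$ be the continuous function equal to $2^{-i}$ on $[T_i,T_i+2]$, equal to $\eta_i$ on $[T_i+3,T_i+5]$, and affine on the remaining intervals. For $t\geq T_i$ we have $0<s\leq2^{-i}$ and $|s'|\leq2^{-i}$. Define $t_0=T_{i_0}$, $s_k=s(t_k)$ and $t_{k+1}=t_k+s_k$, so that $t_k\to\infty$. Let $k_i$ be the first index with $t_k\geq T_i$. Set
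$$
x^{k_i+j}=y_{i,j}\quad(0\leq j\leq2^i),\qquad x^k=\gamma_i(t_k)\quad(k_i+2^i\leq k\leq k_{i+1}),
$$
$$
u^k=\chi(t_k),\qquad\chi(t)=(1+1/t)(\cos t,\sin t),\qquad p^k=(x^k,u^k).
$$
We write $\Delta p^k=p^{k+1}-p^k$, and similarly $\Delta x^k$ and $\Delta u^k$. We put $F_k=F(x^{k+1},x^k)$.

The indices $k_i\leq k<k_{i+1}$ form \emph{stage} $i$. Those with $k<k_i+2^i$ are \emph{chain indices}. They satisfy $t_k\in[T_i,T_i+2]$ and $\|\Delta x^k\|\lesssim2^{-i}s_k^2$. The others are \emph{transit indices}. They satisfy
\begin{equation}\label{transit}
F_k=\phi_i(t_k),\qquad\Delta x^k=\gamma_i(t_k+\eta_i)-\gamma_i(t_k),\qquad\|\Delta x^k\|\lesssim8^{-i}s_k ,
\end{equation}
where both sides of the two equalities vanish unless $t_k\in[T_i+3,T_i+5]$. For all $k$ we have $\|F_k\|\lesssim1$ and $\|\Delta u^k\|\lesssim s_k$.

Let $\theta=0$ for Algorithm 1 and $\theta=1$ for Algorithm 2, and define
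$$
G_k=\lambda^{-1}(F_k,\Delta u^k)+\theta\kappa\,\Delta p^k,\qquad f_k=\sum_{l\geq k}\langle G_l,\Delta p^l\rangle .
$$
In stage $i$ we have $|\langle G_l,\Delta p^l\rangle|\lesssim2^{-i}s_l$. So the series converges, and $|f_k|\lesssim2^{-i}$ for $k\geq k_i$. The subproblems are convex, and their optimality conditions hold at $p^{k+1}$ when $w^k=\nabla g(p^k)+G_k$. Thus $\{p^k\}$ is a run of the algorithm provided that $\nabla g(p^k)+G_k\in\partial h(p^k)$ for all $k$.

\emph{Step 2: an interpolation inequality.} Let $j\neq k$, let $\tau=|t_j-t_k|$, and let $i$ be the stage of $\min\{j,k\}$. Consider
$$
\mathcal E_{jk}=f_j-f_k+\langle G_k,p^j-p^k\rangle=\pm\sum_{\min\{j,k\}\leq l<\max\{j,k\}}\langle G_k-G_l,\Delta p^l\rangle .
$$
We claim that $|\mathcal E_{jk}|\lesssim2^{-i}\min\{1,\tau^2\}$. For $\tau\geq1$ this follows from the first expression. Indeed, $G_k$ and $u^j-u^k$ are bounded, $\|x^j-x^k\|\lesssim8^{-i}$, and the $u$-component of $G_k$ has norm $\lesssim2^{-i}$.

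Let $\tau<1$. The numbers $s_l$ in the sum add up to $\tau$, so it suffices to bound each term by a constant times $2^{-i}\tau s_l$. The function $\chi(t+s(t))-\chi(t)$ has Lipschitz constant $\lesssim2^{-i}$ on $[T_i,\infty)$, which settles the $u$-component. For the $x$-component we may assume $\Delta x^l\neq0$. If $l$ is a chain index, then $\|\Delta x^l\|\lesssim2^{-i}s_l^2\leq2^{-i}\tau s_l$, and $G_k-G_l$ is bounded. If $l$ is a transit index, then $|t_k-t_l|<1$ forces $k$ to be a transit index of the same stage. By \eqref{transit}, the $x$-component of $G_k-G_l$ then has norm $\lesssim\tau$, while $\|\Delta x^l\|\lesssim8^{-i}s_l$. This proves the claim.

On the other hand, $\|u^j-u^k\|\geq2\tau/\pi$ if $\tau\leq\pi$. If $\tau\geq\pi$, comparing the radii gives $i^{-2}\lesssim\|u^j-u^k\|$. Hence $|\mathcal E_{jk}|\lesssim i^42^{-i}\|p^j-p^k\|^2$ in all cases. For $i_0$ large enough we conclude that
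\begin{equation}\label{interp}
f_j\leq f_k-\langle G_k,p^j-p^k\rangle+\tfrac\kappa8\|p^j-p^k\|^2\qquad\mbox{for all }j,k.
\end{equation}

\emph{Step 3: the objective.} Let $\mathcal K$ be the closure of the bounded set $\{(p^k,G_k,f_k)\}$, and define
$$
f(p)=\min_{(q,G,a)\in\mathcal K}\left\{a-\langle G,p-q\rangle+\tfrac\kappa4\|p-q\|^2\right\},\qquad h=g-f .
$$
Then $f$ is bounded below. The function $h$ is the sum of $\frac\kappa4\|p\|^2$ and a maximum of affine functions, so it is strongly convex. Inequality \eqref{interp} extends to all pairs of elements of $\mathcal K$. It shows that, for $(q,G,a)\in\mathcal K$, we have $f(q)=a$, and that the minimum defining $f(q)$ is attained exactly by the triples whose first entry is $q$. By the formula for the subdifferential of a maximum,
$$
\partial h(q)=\nabla g(q)+\operatorname{conv}\{G':(q,G',a)\in\mathcal K\}.
$$
In particular, $\{p^k\}$ is a run of the algorithm.

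The point $\bar p=(\bar x,\bar u)$, with $\bar u=(\cos\frac12,\sin\frac12)$, is an accumulation point of this run and is not one of its terms. Along any subsequence converging to $\bar p$, the angles $t_k$ tend to $\frac12$ modulo $2\pi$, so the indices are eventually chain indices. Hence every triple $(\bar p,G,a)\in\mathcal K$ satisfies $\langle G,(z-\bar x,0)\rangle\geq\delta/\lambda$. Therefore
$$
\langle\nabla g(\bar p)-w,(z,\bar u)-\bar p\rangle\leq-\delta/\lambda\qquad\mbox{for all }w\in\partial h(\bar p),
$$
and $\bar p$ is not critical.
\end{proof}

\begin{corollary}\label{iff}
Let $C\subset\R^n$, let $d\in C^2(C\times C)$ be convex in its first variable, and let $H\geq\sigma r$ with $0<\sigma\leq1$. For each of the two algorithms, the following are equivalent:
\begin{description}
\item[\rm(i)] $d$ has the escape property;
\item[\rm(ii)] for every $DC$ problem on $\widehat C$ and all step sizes satisfying {\rm(A)}, every accumulation point of every run with $\hat d$ is critical.
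\end{description}
\end{corollary}

\begin{proof}
In a ball of radius $\varepsilon$, the $u$-component of $\nabla_1\hat d$ has norm at most $2\varepsilon$. So, for small $\varepsilon$, a chain for $\hat d$ projects to a chain for $d$, with $\delta/2$ in place of $\delta$. Thus $\hat d$ inherits the escape property, and (i) implies (ii) by Theorem~\ref{suff}. The converse is Theorem~\ref{nec} with $\kappa\lambda<\sigma/2$.
\end{proof}

\begin{remark}
Take for $d$ the Kullback--Leibler divergence on $(0,\infty)$. Proposition~\ref{test}(ii) and Theorem~\ref{nec} give a problem in $\R^3$ that satisfies the hypotheses made on Algorithm 2 in \cite[Theorem 3.1]{SJ}, but not its conclusion. The proof given there bounds an upper limit along the whole sequence, and then uses the bound along a prescribed subsequence. The escape property is what justifies looking only at the iterates near one accumulation point.
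\end{remark}

\section{Conclusions}\label{sec4}

The axiom of Auslender and Teboulle leaves a free choice of kernel only along flat directions and along the radii of cones. In all other directions it forces the squared Riemannian distance. In $\R^n$ this freedom includes kernels for which the interior $DC$ methods have non-critical accumulation points, and the escape property describes exactly when this happens. In negative curvature the freedom disappears, and the methods reach critical points for every admissible distance.

The results have three limits. The classification concerns functions of the current point and the comparison point only, so it does not cover methods that carry an additional state. The necessity of the escape property uses two free variables and an objective that is not required to be smooth or definable. Finally, we have studied accumulation points, and we make no claim about convergence of the whole sequence.

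\end{document}
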